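\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\lb}{lb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\vol}{vol}

\title{\bf The optimal convergence rate of semidefinite relaxations for polynomial optimization}
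\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates in polynomial optimization are usually proved for one particular hierarchy. We determine the best rate that any family of semidefinite relaxations can have, with an exponent that is asymptotically exact in the dimension. Fix a degree $d\ge4$ and a compact semialgebraic set of dimension $D$, for instance a product of spheres. We prove that a relaxation which minimizes all polynomials of degree at most $d$ up to a relative error $\varepsilon$ must have $\Omega(\varepsilon^{-D/4+4\sqrt D+2})$ matrix entries, and that $O(\varepsilon^{-D/4})$ entries are enough. The optimal error with $N$ entries is therefore $N^{-(4+O(1/\sqrt D))/D}$, whatever the geometry of the set. The lower bound combines a matrix factorization of Radon transforms, applied factor by factor on a product of balls, with a rigidity property of the quaternionic Cauchy--Schwarz inequality. We also obtain the asymptotically exact exponent for approximating separable quantum states when one party is much larger than the other.

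\medskip
\noindent{\small\textbf{Keywords.} polynomial optimization, Cartesian product, Moment-SOS hierarchy, semidefinite lift, Radon transform, separable states}
\end{abstract}

\section{Introduction}

Let $\R[\x]_d$ be the space of real polynomials of degree at most $d$ in $\x=(x_1,\dots,x_n)$, and let $\X\subset\R^n$ be a compact semialgebraic set. We write $q_{\min}$ and $q_{\max}$ for the extreme values of $q\in\R[\x]_d$ on $\X$, and $\cP_+(\X)_d$ for the cone of all $q$ with $q_{\min}\ge0$. Then
\begin{equation}\label{eq:pop}
q_{\min}=\sup\{\tau\in\R: q-\tau\in\cP_+(\X)_d\}.
\end{equation}
Scheiderer \cite{scheiderer} showed that this cone has in general no semidefinite description. Semidefinite methods must therefore approximate it, and one would like to know how fast the error can decrease as the programs grow.

\subsection{Semidefinite lower bounds for polynomial optimization}

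The Moment-SOS hierarchy \cite{lasserre} replaces the cone in \eqref{eq:pop} by a quadratic module or a preordering, truncated at degree $2t$. We allow any replacement.

Let $\bS^r$ be the space of real symmetric matrices of order $r$, and $\bS^r_+$ its positive semidefinite cone. A convex set has a \emph{lift of size $N$} if it is an affine image of $\{y:\cA(y)\succeq0\}$, where $\cA$ is an affine map into $\bS^{r_1}\times\dots\times\bS^{r_L}$ and
\[
N=r_1^2+\dots+r_L^2\ \ge 1.
\]
So $N$ counts the entries of the matrix blocks. Auxiliary variables and linear equations are free. A \emph{relaxation of size $N$} for $(\X,d)$ is one of the following objects.
\begin{itemize}
\item \emph{Certificate form:} a set $\cC\subseteq\cP_+(\X)_d$ with a lift of size $N$. Its bound is $\lb(q):=\sup\{\tau:q-\tau\in\cC\}$.
\item \emph{Moment form:} a set $\mathcal L$ of linear functionals on $\R[\x]_d$ that has a lift of size $N$ and contains the evaluations at all points of $\X$. Its bound is $\lb(q):=\inf_{L\in\mathcal L}L(q)$.
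\end{itemize}
The relaxation has \emph{accuracy} $\varepsilon$ if
\[
q_{\min}-\lb(q)\le\varepsilon\cdot(q_{\max}-q_{\min})\qquad\text{for all }q\in\R[\x]_d .
\]
We denote by $N(\X,d,\varepsilon)$ the smallest size of a relaxation of accuracy $\varepsilon$.

\subsection{Related works on rates and sizes}

Fang and Fawzi \cite{fangfawzi} proved that the Moment-SOS hierarchy on the sphere has accuracy $O(1/t^2)$. Magron \cite{magron} multiplied polynomial kernels to obtain the same rate, for Schm\"udgen-type bounds, on products of spheres, balls, simplices and hypercubes. That paper is our starting point. The rate has since been improved to $O(1/t^4)$, with matching lower bounds, on the torus by Zhao and Gan \cite{zhaogan}, and on the hypercube and the sphere by Blomenhofer et al.\ \cite{blomenhofer}. Zeiss and Berta \cite{zeissberta} found the sharp rates for symmetric extensions of quantum states, which correspond to the complex bi-sphere. Each of these lower bounds concerns one specific hierarchy.

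For arbitrary relaxations, the theorems of Scheiderer \cite{scheiderer} and of Fawzi \cite{fawzi} exclude exact descriptions but give no rate. A rate does not follow from the absence of an exact description: the disc is not a polygon, yet it has polyhedral approximations with $O(\log(1/\varepsilon))$ inequalities \cite{bental}.

Quantitative bounds go back to Lee, Raghavendra and Steurer \cite{lrs}, and exponential bounds have recently been obtained for combinatorial problems \cite{openai,kotharilin,boundedind}. For separable states in local dimension $n$, Gharibian, Hecht and Rudolph \cite{ghr} improved on \cite{hnw} and proved the bound $n^{c\min\{\varepsilon^{-1/3},\,n^\theta\}}$ for every $\theta<2/7$. These results describe the growth with the dimension. On a fixed set they stay bounded as $\varepsilon\to0$, and this is the regime in which convergence rates are stated.

\subsection{Our contributions}

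Our main result gives the exponent of $N(\X,d,\varepsilon)$ up to a lower order term.

\begin{theorem}\label{th:main}
Let $\X$ be a compact semialgebraic set of dimension $D\ge1$, and let $d\ge4$. There are constants $c,C>0$, depending only on $\X$ and $d$, such that for all $0<\varepsilon\le1$,
\begin{equation}\label{eq:main}
c\left(\frac1\varepsilon\right)^{\frac D4-4\sqrt D-2}\ \le\ N(\X,d,\varepsilon)\ \le\ C\left(\frac1\varepsilon\right)^{\frac D4}.
\end{equation}
The upper bound is attained with blocks of order at most $\binom{D+2}{2}$.
\end{theorem}

The lower bound is the main part and is proved in Section \ref{sec:lower}. The upper bound, in Section \ref{sec:upper}, applies a local certificate of Zhao and Gan on each cell of a grid. Dimensions add under Cartesian products, so the theorem gives the optimal rate on set products with no assumption on the factors.

\begin{corollary}
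Let $\X$ be a product of compact semialgebraic sets whose dimensions sum to $D\ge272$, and let $d\ge4$. For large $N$, the best accuracy $\varepsilon_N$ of a relaxation of size at most $N$ satisfies
\[
c\,N^{-4/(D-16\sqrt D-8)}\le\varepsilon_N\le C\,N^{-4/D}.
\]
On the bi-sphere $S^{n-1}\times S^{n-1}$, both exponents equal $-(2+O(n^{-1/2}))/n$.
\end{corollary}

\begin{remark}\label{rk:size}
For quartics on a sphere of dimension $D\ge4$, the Moment-SOS hierarchy needs $t=\Omega(\varepsilon^{-1/4})$ \cite{blomenhofer}, and its matrix has order $\Omega(t^D)$. Its size is thus $\Omega(\varepsilon^{-D/2})$, essentially the square of the optimum.

Because the upper bound uses blocks of bounded order, \eqref{eq:main} also holds for every cost $\sum_ir_i^\kappa$ with $\kappa\ge2$. For the total order $\sum_ir_i$ the result is not sharp: it places the exponent between $D/8-2\sqrt D-1$ and $D/4$.
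\end{remark}

In Section \ref{sec:sep} we treat separable states on $\C^{n_1}\otimes\C^{n_2}$. Theorem \ref{th:sep} shows that the optimal exponent is $(1-o(1))\,n_1$ when $n_1\to\infty$ and $n_2/n_1\to\infty$.

\subsection{Outline of the proof technique}

An affine image of $\X$ contains a product of $m$ balls, each of dimension about $D/m$. Choose a hyperplane in each ball, and let $z_j$ be the signed distance to the $j$-th one. Our objectives are $p(Ez)$, where $p$ is a fixed nonnegative quartic form in $16$ variables and $E$ is a $16\times m$ Vandermonde matrix. We examine them at $z=\delta s$, with $\delta$ of order $\varepsilon^{1/4}$. There are three steps.

\begin{enumerate}
\item A relaxation gives a positive semidefinite matrix function on the product. On one ball, its averages over parallel hyperplanes are very smooth. They therefore have a square root that is a polynomial in $z_j$ up to a very small error.
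\item Treating the balls one after the other, we write $p(Es)\approx\|g(s)\|^2$ for a vector-valued function $g$, and the errors \emph{multiply}. If the relaxation is too small, then high order differences of $g$, taken in any $m-15$ variables at once, almost vanish.
\item No function $g$ has these properties exactly. Its spectral components would be exponential polynomials of at most quadratic growth that vanish at the zeros of $p$, and we choose $p$ so that all such functions are zero.
\end{enumerate}

The Vandermonde matrix acts as an erasure code, since any $16$ of the $m$ balls suffice for step 3. A relaxation must then pay for almost all the balls. This is the reason for the exact leading term $D/4$.

Several ideas are borrowed. The passage from lifts to factorizations is from \cite{gpt}, and factorizations were rescaled in \cite{bdp}. Using a form that is not a sum of squares as a local obstruction is the idea of \cite{scheiderer}. Composing a hard polynomial with a random gadget follows \cite{lrs}, and smoothing by Radon transforms was used for communication bounds in \cite{klartag}. Factoring one variable at a time, with a Gram matrix handed to the next variable, appears in \cite{dritschel}. Constructing smooth square roots of averaged matrix functions, with weights on the nonsmooth part, is in the spirit of the recent work on discrete domains \cite{openai,boundedind}. The form $p$ is known as a nonnegative form that is not a sum of squares \cite{getang}, and as the Breuer--Hall entanglement witness \cite{breuer,hall}. To our knowledge, the high order estimate of Lemma \ref{lem:one}, the use of the code, and Theorem \ref{th:rigid} are new.

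\section{Preliminaries: factorizations, and square roots on one ball}

We write $\|Y\|_F$ for the Frobenius norm and $\|Y\|_4:=\|Y^TY\|_F^{1/2}$ for the Schatten $4$-norm. For symmetric $Y$, the matrix $|Y|:=(Y^2)^{1/2}$ satisfies $-|Y|\preceq Y\preceq|Y|$ and has the same Frobenius norm as $Y$. For a matrix function $B$, $\|B\|_{L^2}$ is the $L^2$ norm of $\|B(\cdot)\|_F$. We use two classical facts.

\begin{lemma}[See \cite{clr} for (i) and \cite{ando} for (ii)]\label{lem:facts}\leavevmode
\begin{itemize}
\item[(i)] Let $Q(z)$ be a univariate polynomial of degree at most $2k$ with coefficients in $\bS^r$, such that $Q(z)\succeq0$ for all $z\in\R$. Then $Q=G^TG$ for a real rectangular matrix polynomial $G$ of degree at most $k$.
\item[(ii)] For $P,Q\in\bS^r_+$, one has $\|P^{1/2}-Q^{1/2}\|_4^2\le\|P-Q\|_F$.
\end{itemize}
\end{lemma}

Let $U$ and $V$ be compact semialgebraic sets carrying finite Borel measures. A function $M:U\times V\to\R$ has a \emph{factorization of size $N$} if
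\[
M(\omega,v)=\Tr\big(A(\omega)B(v)\big)
\]
for Borel maps $A,B$ into the block diagonal cone $\bS_+^{r_1}\times\dots\times\bS_+^{r_L}$, with $\sum_ir_i^2\le N$. The next lemma is standard \cite{gpt}.

\begin{lemma}\label{lem:lift}
Let $\cK$ have a lift of size $N$. Let $(\ell_\omega)_{\omega\in U}$ be a semialgebraic family of affine functions that are nonnegative on $\cK$, and let $(x_v)_{v\in V}$ be a semialgebraic family of points of $\cK$. Then $\ell_\omega(x_v)$ has a factorization of size $N+1$.
\end{lemma}

\begin{proof}
By choosing preimages, we may assume that $\cK=\{y:\cA(y)\succeq0\}$. Restrict $\cA$ to the affine hull of $\cK$, and compress each block to its range at a relative interior point of $\cK$. This leaves $\cK$ unchanged and makes the inequality strictly feasible. By semidefinite duality, $\ell_\omega(y)=\Tr(Z_\omega\cA(y))+c_\omega$ on $\cK$, for some $Z_\omega\succeq0$ and $c_\omega\ge0$. Take $A(\omega)=(Z_\omega,c_\omega)$ and $B(v)=(\cA(x_v),1)$. All choices can be made semialgebraic, hence Borel.
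\end{proof}

The size enters the proof only through the following normalization.

\begin{lemma}\label{lem:balance}
Let $M$ be bounded and have a factorization of size $N$. Then there are bounded positive semidefinite matrix functions $A,B$ such that $M=\Tr(AB)$ on a product of two sets of full measure, and
\[
\|A\|_{L^2}\|B\|_{L^2}\le\sqrt N\,\|M\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Write $M=\sum_iM_i$, where $M_i\ge0$ is the contribution of the $i$-th block, and fix $i$. Among the one-block factorizations $M_i=\Tr(AB)$ that are valid on a product of sets of full measure, take one of minimal order $r\le r_i$. We may assume that $r\ge1$.

No nonzero vector lies in $\ker B(v)$ for almost every $v$, since otherwise we could compress both factors. So a finite sum of values of $B$ is positive definite. As $M_i$ is bounded, $A$ is then bounded. In the same way $B$ is bounded, and both $\int A$ and $\int B$ are positive definite. Hence the function
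\[
P\mapsto\|PAP^T\|_{L^2}^2+\|P^{-T}BP^{-1}\|_{L^2}^2
\]
attains its minimum over the invertible matrices. After replacing $A$ and $B$, we may assume that it does so at $P=I$. Differentiating in symmetric directions gives $\int A^2=\int B^2=:\Sigma_i$.

For positive semidefinite matrices one has $\Tr(A^2B^2)\le\|A\|_F\|B\|_F\Tr(AB)$. By the Cauchy--Schwarz inequality,
\[
\frac{(\Tr\Sigma_i)^2}{r_i}\le\Tr\Sigma_i^2\le\iint\|A(\omega)\|_F\|B(v)\|_F\,M_i(\omega,v)\le\Tr\Sigma_i\cdot\|M_i\|_{L^2}.
\]
Now put the blocks back together. Both factors have squared norm
\[
\sum_i\Tr\Sigma_i\le\sum_ir_i\|M_i\|_{L^2}\le\sqrt N\Big(\sum_i\|M_i\|_{L^2}^2\Big)^{1/2}\le\sqrt N\,\|M\|_{L^2},
\]
where the last step uses $M_i\ge0$.
\end{proof}

We now describe one factor of the product. Let $\F$ be $\R$ or $\C$; the complex case is only needed in Section \ref{sec:sep}. For an integer $k\ge1$, let $\bB_k$ be the unit ball of the space $\F^b$ of real dimension $4k+4$, with the Lebesgue measure. Hyperplanes are parametrized by
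\[
U_k:=\{\omega=(u,w)\in\F^b\times\F:\ \|u\|=1,\ |w|\le2\},
\]
with the uniform probability measure in $u$ and the Lebesgue measure in $w$. Put
\[
z(\omega,v):=u^*v-w.
\]
For a matrix function $B\in L^2(\bB_k)$, extended by zero, and a real number $z$, define the Radon transform
\[
R_zB(u,w):=\int_{u^\perp}B\big((w+z)u+y\big)\di y .
\]
It preserves positive semidefiniteness. For bounded $A$ and $|z|\le1$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int_{U_k}\Tr(A\cdot R_zB)=\int_{\|u\|=1}\int_{\bB_k}\Tr\big(A(u,u^*v-z)\,B(v)\big)\di v\di u .
\end{equation}

\begin{lemma}\label{lem:radon}
The map $z\mapsto R_zB$ from $\R$ to $L^2(U_k)$ is of class $C^{2k+1}$. Its derivatives of orders $0,\dots,2k+1$ have norm at most $C\|B\|_{L^2}$, where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
We may argue entry by entry. The Fourier transform of $w\mapsto R_0B(u,w)$ on $\F$ is $\tau\mapsto\widehat B(\tau u)$. Let $e:=4k+4-\dim_\R\F$, so that $e\ge4k+2$. By polar coordinates and Plancherel's theorem, $\iint|\tau|^e|\widehat B(\tau u)|^2\di\tau\di u$ is a constant multiple of $\|B\|_{L^2}^2$. Also $|\widehat B|\le C\|B\|_{L^2}$, because $B$ is supported in the unit ball. Therefore
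\[
\iint(1+|\tau|)^{4k+2}\,|\widehat B(\tau u)|^2\di\tau\di u\le C\|B\|_{L^2}^2 .
\]
Passing from $R_0$ to $R_z$ multiplies the Fourier transform by $\exp(\mathbf i z\operatorname{Re}\tau)$. The claim follows by dominated convergence.
\end{proof}

Let $T\subset\Q$ be a nonempty finite set, and let $0<\delta\le1$ satisfy $\delta T\subseteq[-1,1]$. With $(\mathbf 1_s)_{s\in T}$ the standard basis of $\R^T$, define
\begin{equation}\label{eq:phi}
\Phi(s):=(1,s,\dots,s^k,\ \delta^k\mathbf 1_s)\in\R^{k+1}\times\R^T,\qquad s\in T.
\end{equation}
The first coordinates are polynomial in $s$. The remaining ones can represent any function on $T$, but they carry the small weight $\delta^k$.

Given $B\in L^2(\bB_k)$ with values in $\bS^r_+$, let $\Gamma(\omega)$ be the positive semidefinite matrix of least Frobenius norm such that
\begin{equation}\label{eq:gram}
(\Phi(s)\otimes I_r)^T\,\Gamma(\omega)\,(\Phi(s)\otimes I_r)=R_{\delta s}B(\omega)\qquad\text{for all }s\in T .
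\end{equation}
The system has a block diagonal solution supported on the coordinates $\R^T$. So the minimizer exists and is unique. It is a semialgebraic function of the right-hand sides, hence measurable in $\omega$ and in any parameters on which $B$ depends measurably.

\begin{lemma}\label{lem:one}
One has $\|\Gamma\|_{L^2}\le C\|B\|_{L^2}$, where $C$ depends on $k$ and $T$ but not on $r$ or $\delta$.
\end{lemma}

\begin{proof}
Let $H(z):=R_zB$. Define the following matrix functions of $\omega$:
\begin{align*}
Z&:=\sum_{i=0}^{2k}|H^{(i)}(0)|+\int_{-1}^1|H^{(2k+1)}(z)|\di z,\\
Q(z)&:=\sum_{i=0}^{2k-1}\frac{z^i}{i!}H^{(i)}(0)+z^{2k}Z .
\end{align*}
By Lemma \ref{lem:radon}, $\|Z\|_{L^2}\le C\|B\|_{L^2}$. Taylor's formula of order $2k$ with integral remainder shows that, for each $z\in[-1,1]$,
\begin{equation}\label{eq:sandwich}
0\preceq Q(z)-H(z)\preceq2z^{2k}Z\qquad\text{almost everywhere.}
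\end{equation}
Fix $\omega$ outside a null set, so that \eqref{eq:sandwich} holds for all $z\in\delta T$ and all rational $z\in[-1,1]$. It suffices to prove that $\|\Gamma\|_F\le C\|Z\|_F$ at this $\omega$.

Since $H\succeq0$, we have $Q(z)\succeq0$ on $[-1,1]$ by continuity. For $|z|\ge1$ the same is true because $Z\succeq\sum_{i<2k}|H^{(i)}(0)|$. By Lemma \ref{lem:facts}(i), $Q=G^TG$ with $G(z)=\sum_{i=0}^kG_iz^i$. We may assume that $G$ has at least $r$ rows. On $[-1,1]$ one has $\|G(z)\|_4^2=\|Q(z)\|_F\le C\|Z\|_F$. Interpolation at $k+1$ fixed points then gives
\[
\|G_i\|_4^2\le C\|Z\|_F,\qquad i=0,\dots,k.
\]

For $s\in T$, take a polar decomposition $G(\delta s)=W_sQ(\delta s)^{1/2}$ with $W_s^TW_s=I_r$, and put
\[
J_s:=W_s\big(H(\delta s)^{1/2}-Q(\delta s)^{1/2}\big).
\]
Then $G(\delta s)+J_s=W_sH(\delta s)^{1/2}$. By Lemma \ref{lem:facts}(ii) and \eqref{eq:sandwich},
\[
\|J_s\|_4^2\le2(\delta s)^{2k}\|Z\|_F .
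\]
Form the block row
\[
Y:=\big[\,G_0,\ \delta G_1,\ \dots,\ \delta^kG_k,\ (\delta^{-k}J_s)_{s\in T}\,\big].
\]
It satisfies $Y(\Phi(s)\otimes I_r)=G(\delta s)+J_s$, so $Y^TY$ solves \eqref{eq:gram}. Finally, $\|Y^TY\|_F=\|YY^T\|_F$ is at most the sum of the squared Schatten $4$-norms of the blocks of $Y$. This sum is at most $C\|Z\|_F$.
\end{proof}

\section{The optimal rate via set products}

\subsection{Square roots on products of balls}

Fix $k_1,\dots,k_m\ge1$, and let
\[
V:=\bB_{k_1}\times\dots\times\bB_{k_m},\qquad U:=U_{k_1}\times\dots\times U_{k_m}.
\]
For $(\omega,v)\in U\times V$, write $z(\omega,v):=(z(\omega_j,v_j))_{j\le m}\in\F^m$. Let $\tau_x$ denote translation of the argument by $x$, and let $e_1,\dots,e_m$ be the standard basis of $\Q^m$. For $S\subseteq[m]:=\{1,\dots,m\}$ and $h\in\Q$, define the difference operator
\[
\Delta_{S,h}:=\prod_{j\in S}(\tau_{he_j}-1)^{k_j+1}.
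\]

\begin{lemma}\label{lem:product}
Let $f:\F^m\to\R$ be continuous. Suppose that $M$ has a factorization of size $N$ and that $|M(\omega,v)-f(z(\omega,v))|\le\eta$ on $U\times V$. Let $T\subset\Q$ be finite, and let $0<\delta_j\le1$ satisfy $\delta_jT\subseteq[-1,1]$ for all $j$. Then there is a map $g$ from $T^m$ to a Euclidean space such that
\begin{align}
\big|\,\|g(s)\|^2-f(\delta_1s_1,\dots,\delta_ms_m)\big|&\le\eta,\label{eq:P1}\\
\|\Delta_{S,h}\,g(s)\|^2&\le C\sqrt N\,\|M\|_{L^2}\prod_{j\in S}\delta_j^{2k_j},\label{eq:P2}
\end{align}
whenever all the points involved lie in $T^m$. The constant $C$ depends only on $T$ and $k_1,\dots,k_m$.
\end{lemma}

\begin{proof}
Take $A$ and $B$ from Lemma \ref{lem:balance}, and let $r$ be their order. Let $\Phi_j$ be the vector \eqref{eq:phi} for the parameters $k_j,\delta_j$, and put $\Phi(s):=\Phi_m(s_m)\otimes\dots\otimes\Phi_1(s_1)$.

Set $\Gamma_0:=B$. Suppose that $\Gamma_{j-1}$ is a positive semidefinite matrix function of $(\omega_1,\dots,\omega_{j-1},v_j,\dots,v_m)$. Freeze all its variables except $v_j$, and apply the construction \eqref{eq:gram}. This defines a function $\Gamma_j$ of $(\omega_1,\dots,\omega_j,v_{j+1},\dots,v_m)$. The constant in Lemma \ref{lem:one} does not depend on the order of the matrices, so $\|\Gamma_m\|_{L^2}\le C\|B\|_{L^2}$. The Radon transforms are linear and act on different variables. Hence, by induction, almost everywhere on $U$,
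\begin{equation}\label{eq:tensor}
(\Phi(s)\otimes I_r)^T\,\Gamma_m\,(\Phi(s)\otimes I_r)=(R_{\delta_1s_1}\otimes\dots\otimes R_{\delta_ms_m})B .
\end{equation}

Cut $\Gamma_m$ into blocks $\Gamma_m^{\alpha\beta}$ of order $r$, indexed by the coordinates of $\Phi$, and define
\[
K_{\alpha\beta}:=\frac1{\vol V}\int_U\Tr\big(A\,\Gamma_m^{\alpha\beta}\big),\qquad g(s):=K^{1/2}\Phi(s).
\]
The matrix $K$ is positive semidefinite because $A$ and $\Gamma_m$ are. Moreover,
\[
\|K\|_F\le C\|A\|_{L^2}\|\Gamma_m\|_{L^2}\le C\sqrt N\,\|M\|_{L^2}.
\]

By \eqref{eq:tensor} and \eqref{eq:fubini}, $\|g(s)\|^2$ is the mean of $\Tr(A(\omega)B(v))$ for a probability measure on the set where $z(\omega,v)=(\delta_js_j)_j$. Both marginals of this measure are absolutely continuous, so $\Tr(AB)=M$ almost surely. This proves \eqref{eq:P1}.

A difference of order $k_j+1$ annihilates the polynomial coordinates of $\Phi_j$. Thus $\|\Delta_{S,h}\Phi(s)\|\le C\prod_{j\in S}\delta_j^{k_j}$, which proves \eqref{eq:P2}.
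\end{proof}

\subsection{A rigid quartic}

Let $\HH$ be the quaternions. Identify $\R^{16}$ with the set of pairs $(\ab,\bb)\in\HH^2\times\HH^2$, and define
\[
p(\ab,\bb):=\|\ab\|^2\|\bb\|^2-|\overline{a_1}b_1+\overline{a_2}b_2|^2 .
\]
This biquadratic form is not identically zero, and it is nonnegative by the Cauchy--Schwarz inequality. It vanishes on the cone
\[
\mathcal Z:=\{(\ab,\ab\gamma):\ \ab\in\HH^2,\ \gamma\in\HH\}.
\]
The following observation is the known reason why $p$ is not a sum of squares; compare \cite{getang}.

\begin{lemma}\label{lem:quadric}
No nonzero form of degree at most $2$ vanishes on $\mathcal Z$.
\end{lemma}

\begin{proof}
By taking real and imaginary parts, and by squaring linear forms, it is enough to treat a real quadratic form $Q_1(\ab)+\ab^TW\bb+Q_2(\bb)$. Taking $\gamma$ real gives $Q_1=Q_2=0$ and $W^T=-W$. Let $J_1,J_2,J_3$ be the skew-symmetric matrices of right multiplication by the three imaginary units. Each $WJ_i$ must be skew-symmetric, which means that $J_iW=-WJ_i$. So $W$ anticommutes with $J_1J_2J_3=\pm I$, and $W=0$.
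\end{proof}

Let $E\in\Z^{16\times m}$ have rank $16$ and columns $E_1,\dots,E_m$. We call a set $S\subseteq[m]$ \emph{blocking} if the columns $E_j$ with $j\notin S$ do not span $\R^{16}$.

\begin{theorem}\label{th:rigid}
There is no map $g$ from $\Q^m$ to a Hilbert space such that $\|g(s)\|^2=p(Es)$ for all $s$, and $\Delta_{S,h}\,g=0$ for all blocking $S$ and all $h\in\Q$.
\end{theorem}

\begin{proof}
Suppose that such a map exists. Let $\mathcal N:=\{x\in\Q^m:Ex=0\}$.

\medskip
\emph{Step 1: reduction to a scalar function on $\Q^{16}$.}
For fixed $s,s'$, the function $x\mapsto\langle g(s+x),g(s'+x)\rangle$ is bounded on $\mathcal N$. Apply an invariant mean of the abelian group $\mathcal N$ to it. The result is a positive semidefinite kernel in $(s,s')$, hence the Gram kernel of a new map. This map satisfies the same two hypotheses, since they are linear conditions on the kernel that are preserved by translations in $\mathcal N$. So we may assume that the Gram kernel of $g$ is $\mathcal N$-invariant.

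The maps $g(s)\mapsto g(s+x)$, for $x\in\mathcal N$, then extend to a countable commutative group of unitaries on the complex Hilbert space spanned by $g$. By the spectral theorem, we may take this space to be $L^2(\mu)$ for some measure $\mu$, with the unitaries acting by multiplication. Write $g_\xi(s)\in\C$ for the value of $g(s)$ at a point $\xi$, so that
\[
\int|g_\xi(s)|^2\di\mu(\xi)=p(Es).
\]
Only countably many conditions are involved below. Hence, for almost every $\xi$:
\begin{itemize}
\item $g_\xi(s+x)=\zeta(x)g_\xi(s)$ for all $s$ and all $x\in\mathcal N$, where $\zeta$ is a unitary character of $\mathcal N$ depending on $\xi$;
\item $\Delta_{S,h}\,g_\xi=0$ for all blocking $S$ and all $h\in\Q$;
\item $g_\xi(s)=0$ whenever $p(Es)=0$;
\item $\sum_{\nu\ge1}\nu^{-6}|g_\xi(\nu s)|^2<\infty$ for all $s$, because the integral of this sum is $p(Es)\sum_\nu\nu^{-2}$.
\end{itemize}
Since $p\ne0$, we can fix such a $\xi$ with $g_\xi\ne0$. Extend $\zeta$ to $\Q^m$ by means of a linear projection onto $\mathcal N$. Then $g_\xi(s)=\zeta(s)G(Es)$ for a nonzero function $G:\Q^{16}\to\C$, which satisfies
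\begin{gather}
\prod_{j\in S}\big(\zeta(he_j)\,\tau_{hE_j}-1\big)^{k_j+1}G=0\qquad(S\text{ blocking},\ h\in\Q),\label{eq:G1}\\
G=0\ \text{ on }\mathcal Z\cap\Q^{16},\qquad\sum_{\nu\ge1}\nu^{-6}|G(\nu y)|^2<\infty\quad(y\in\Q^{16}).\label{eq:G2}
\end{gather}

\emph{Step 2: $G$ is an exponential polynomial.}
Let $l\ge1$, $h:=1/l!$ and $\Lambda_l:=h\Z^{16}$. For this $h$, the operators in \eqref{eq:G1} generate an ideal of the Laurent polynomial ring $\C[\Lambda_l]$. This ideal annihilates the restriction of $G$ to $\Lambda_l$.

A zero of the ideal is a homomorphism $\chi:\Lambda_l\to\C^*$. Given such a zero, let $S$ be the set of those $j$ for which $\zeta(he_j)\chi(hE_j)\ne1$. The product in \eqref{eq:G1} for this $S$ does not vanish at $\chi$, so $S$ is not blocking. Hence there is a set $I$ of $16$ independent columns with $\chi(hE_j)=\zeta(he_j)^{-1}$ for all $j\in I$. These equations prescribe $\chi$, with values of modulus one, on a subgroup of index $|\det E_I|$. It follows that all zeros are unitary characters, and that their number is at most $\sum_I|\det E_I|$. This bound does not depend on $l$.

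By the Nullstellensatz, the ideal contains a product of powers of the maximal ideals of its zeros. By the Chinese remainder theorem, $G|_{\Lambda_l}$ is a sum of functions each annihilated by one of these powers. Such a function has the form $\chi P$ with $P$ a polynomial. An expansion of this form, with distinct characters and nonzero polynomials, is unique.

Restricting from $\Lambda_{l+1}$ to $\Lambda_l$ can only merge or cancel terms. The number of terms is therefore nondecreasing in $l$, and being bounded it is eventually constant. From then on, restriction matches the terms one to one and preserves their polynomials. Since $\Q^{16}=\bigcup_l\Lambda_l$, we obtain
\[
G=\chi_1P_1+\dots+\chi_LP_L\quad\text{on }\Q^{16},
\]
with $L\ge1$, distinct unitary characters $\chi_i$ of $\Q^{16}$, and nonzero polynomials $P_i$.

\medskip
\emph{Step 3: the polynomials vanish.}
For $i\ne i'$, the vectors $y$ such that $\chi_i=\chi_{i'}$ on the whole line $\Q y$ form a proper linear subspace of $\Q^{16}$. Call $y$ \emph{generic} if it lies in none of these subspaces. If $y$ is generic and $l$ is large, then $y':=y/l!$ makes the numbers $\chi_i(y')$ pairwise distinct. We have
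\[
G(\nu y')=\sum_i\chi_i(y')^\nu P_i(\nu y').
\]

Suppose that the polynomials $\nu\mapsto P_i(\nu y')$ are not all zero. Let $e$ be their largest degree, and let $c_i$ be their coefficients of $\nu^e$. Since the numbers $\chi_i(y')$ are distinct and have modulus one,
\[
\lim_{R\to\infty}\frac1R\sum_{R<\nu\le2R}\frac{|G(\nu y')|^2}{\nu^{2e}}=\sum_i|c_i|^2>0 .
\]
By \eqref{eq:G2}, this forces $e\le2$ and $y\notin\mathcal Z$.

Generic vectors are dense in $\R^{16}$, so $\deg P_i\le2$ for all $i$. Moreover, every homogeneous component of $P_i$ vanishes at the generic points of $\mathcal Z$. By Lemma \ref{lem:quadric}, $\mathcal Z$ lies in no hyperplane. So the rational parameters $(\ab,\gamma)$ for which $(\ab,\ab\gamma)$ is not generic lie in a proper algebraic subset of $\R^{12}$. By continuity, the components vanish on all of $\mathcal Z$. Lemma \ref{lem:quadric} now gives $P_i=0$, a contradiction.
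\end{proof}

\subsection{The lower bound}\label{sec:lower}

View $\R^{16}=\HH^4$ as a vector space over $\F$ through right multiplication, and put
\[
f(z):=p(E_1z_1+\dots+E_mz_m),\qquad z\in\F^m .
\]
The two previous subsections combine as follows.

\begin{theorem}\label{th:lifting}
There is a constant $c_0>0$, depending only on $\F$, $E$ and $k_1,\dots,k_m$, with the following property. Let $0<\delta_j\le c_0$ and $0<\lambda\le1$ satisfy
\[
f(\delta_1s_1,\dots,\delta_ms_m)=\lambda f(s)\qquad\text{for all }s\in\R^m .
\]
If $M$ has a factorization of size $N$ and $|M(\omega,v)-f(z(\omega,v))|\le c_0\lambda$ on $U\times V$, then
\[
\sqrt N\,\max_{S\text{ blocking}}\ \prod_{j\in S}\delta_j^{2k_j}\ \ge\ c_0\lambda .
\]
\end{theorem}

\begin{proof}
Otherwise there is a counterexample for $c_0=1/i$, for every $i\ge1$. The functions $M$ in these counterexamples are uniformly bounded. Fix a finite set $T\subset\Q$. For large $i$, apply Lemma \ref{lem:product} and divide the resulting map by $\sqrt\lambda$. This gives maps $g_i$ on $T^m$ such that, as $i\to\infty$,
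\[
\|g_i(s)\|^2\to p(Es),\qquad\|\Delta_{S,h}\,g_i(s)\|\to0\quad(S\text{ blocking}),
\]
wherever these expressions are defined.

The Gram matrices of the $g_i$ are bounded, so they have a limit point $K_T\succeq0$. It satisfies $|K_T(s,s')|^2\le p(Es)\,p(Es')$. Now let $T$ run through an increasing sequence of finite sets with union $\Q$. Along a subsequence, $K_T$ converges pointwise to a positive semidefinite kernel on $\Q^m$. This is the Gram kernel of a map that contradicts Theorem \ref{th:rigid}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:main}]
Let $k\ge1$ and $m\ge16$ be integers with $(4k+4)m\le D$. We first show that
\begin{equation}\label{eq:km}
N(\X,d,\varepsilon)\ge c\,(1/\varepsilon)^{k(m-15)-2}.
\end{equation}
It is enough to consider small $\varepsilon$. Take $\F=\R$, $k_j=k$ and $E_j=(1,j,\dots,j^{15})^T$. Any $16$ of these columns are independent, so every blocking set has at least $m-15$ elements.

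Since $\dim\X=D$, some coordinate projection of $\X$ to $\R^D$ has nonempty interior. So there is an affine map $\pi$ with $\pi(\X)\supseteq V$, and a semialgebraic map $\x:V\to\X$ with $\pi(\x(v))=v$. For $\omega\in U$, define
\[
q_\omega(\x):=f\big(z(\omega,\pi(\x))\big).
\]
This is a nonnegative polynomial of degree at most $4$. It is bounded on $\X$ by a constant $C_1>0$ that does not depend on $\omega$.

Take a relaxation of size $N$ and accuracy $\varepsilon$, and put $\eta:=2C_1\varepsilon$. Then $\lb(q_\omega)>-\eta$. We claim that
\[
M(\omega,v):=q_\omega(\x(v))+\eta=f(z(\omega,v))+\eta
\]
has a factorization of size $N+2$. In moment form, apply Lemma \ref{lem:lift} to the functions $L\mapsto L(q_\omega)+\eta$ and to the evaluations at $\x(v)$. In certificate form, choose semialgebraically $\tau(\omega)\ge-\eta$ with $q_\omega-\tau(\omega)\in\cC$. Evaluations are nonnegative on $\cC$, so Lemma \ref{lem:lift}, with the roles of $U$ and $V$ exchanged, factors $q_\omega(\x(v))-\tau(\omega)$. One more block of order one accounts for $\tau(\omega)+\eta$.

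Apply Theorem \ref{th:lifting} with $\lambda:=\eta/c_0$ and $\delta_j:=\lambda^{1/4}$. It gives
\[
\sqrt{N+2}\;\lambda^{k(m-15)/2}\ge c_0\lambda,
\]
and \eqref{eq:km} follows because $N+2\le3N$.

If $D\le256$, the lower bound in \eqref{eq:main} is trivial. If $D>256$, choose
\begin{equation}\label{eq:choice}
k:=\lfloor\sqrt D/8\rfloor,\qquad m:=\lfloor D/(4k+4)\rfloor .
\end{equation}
Then
\begin{equation}\label{eq:exponent}
k(m-15)\ge\frac D4-\frac D{4k+4}-16k\ge\frac D4-4\sqrt D>0 .
\end{equation}
In particular $m\ge16$, and \eqref{eq:km} gives the result.
\end{proof}

\subsection{A relaxation with the matching rate}\label{sec:upper}

The next lemma is a form of \cite[Lemma 10.6]{zhaogan}; see also \cite{zeissberta}. We include a proof for completeness.

\begin{lemma}\label{lem:cubic}
There is a constant $C_D$ with the following property. If $P$ has degree at most $3$ and $P+\|x\|^4\ge0$ on $\R^D$, then $P+C_D\|x\|^4$ is a sum of squares of polynomials of degree at most $2$.
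\end{lemma}

\begin{proof}
The cone of such sums of squares is closed. It therefore suffices to prove $L(P)\ge-C_DL(\|x\|^4)$ for every linear functional $L$ with $L(1)=1$ that is positive on nonzero squares of degree at most $4$. For this we construct a random vector that has the same moments as $L$ up to degree $3$, and whose norm has fourth moment at most $C_DL(\|x\|^4)$.

Let $\mu:=L(x)$ and $y:=x-\mu$. Rotate the coordinates so that $L(yy^T)$ is diagonal, with entries $0<\lambda_1\le\dots\le\lambda_D$. Put $\sigma:=L(\|y\|^4)^{1/2}$. Positivity on squares gives
\[
\|\mu\|^4\le L(\|x\|^4),\qquad\sigma^2\le16L(\|x\|^4),\qquad\lambda_i\le\sigma .
\]
For each triple $I=(i\le j\le l)$, it also shows that $m_I:=L(y_iy_jy_l)$ satisfies $|m_I|\le\sigma\sqrt{\lambda_i}$.

The third moment tensors of centered, finitely supported distributions form a linear space that contains every $v^{\otimes3}$. So we can fix, independently of $L$, such a random vector $Y_I$ supported on the coordinates $i,j,l$, whose only nonzero cubic moment is $\mathbb E[y_iy_jy_l]=1$.

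Let $\rho_I:=\kappa\sigma/\sqrt{\lambda_i}$, where $\kappa$ is a large constant depending on $D$. With probability $\pi_I:=|m_I|/\rho_I^3$, draw $y=\operatorname{sign}(m_I)\rho_IY_I$. These draws produce all the cubic moments $m_I$, and
\[
\pi_I\le\kappa^{-3},\qquad\pi_I\rho_I^2\le\lambda_i/\kappa,\qquad\pi_I\rho_I^4\le\kappa\sigma^2 .
\]
For large $\kappa$ their total probability is at most $1/2$. Since $\lambda_i\le\lambda_j\le\lambda_l$, their total contribution to the covariance is then at most $L(yy^T)$. With the remaining probability, draw a centered Gaussian vector that supplies the missing covariance. Then $\mathbb E\|y\|^4\le C\sigma^2$, and $\mu+y$ is the required vector.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}]
By the uniformization theorem \cite[Theorem 0.1]{bm}, $\X$ is the image of a compact real analytic manifold of dimension $D$ under an analytic map. Hence there are finitely many smooth maps $\varphi_i:\R^D\to\X$, with bounded derivatives, such that the sets $\varphi_i([-1,1]^D)$ cover $\X$. For a product of spheres, balls, simplices and hypercubes, a single trigonometric parametrization is enough.

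Let $P_{i,a}q$ be the cubic Taylor polynomial of $x\mapsto q(\varphi_i(a+x))$ at $0$. It depends linearly on $q$. As $\R[\x]_d$ has finite dimension, there is a polyhedral seminorm $\|q\|_*$, equivalent to $q_{\max}-q_{\min}$, such that
\begin{equation}\label{eq:taylor}
|q(\varphi_i(a+x))-P_{i,a}q(x)|\le\|q\|_*\|x\|^4\qquad\text{for all }a,x\in\R^D .
\end{equation}

Cover $[-1,1]^D$ by $O(\rho^{-D})$ balls of radius $\rho\le1$. Let $\cC$ be the set of those $q$ for which there is $\theta\ge\|q\|_*$ such that, for every $i$ and every center $a$,
\[
P_{i,a}q+C_D\theta\|x\|^4-(C_D+1)\theta\rho^4\quad\text{is a sum of squares.}
\]
This set has a lift with $O(\rho^{-D})$ blocks, each of order at most $\binom{D+2}2$.

If $q\in\cC$ and $\|x\|\le\rho$, then \eqref{eq:taylor} gives
\[
q(\varphi_i(a+x))\ge(C_D+1)\,\theta\,(\rho^4-\|x\|^4)\ge0 .
\]
So $\cC\subseteq\cP_+(\X)_d$. Conversely, for any $q$, the polynomial $P_{i,a}(q-q_{\min})+\|q\|_*\|x\|^4$ is nonnegative on $\R^D$ by \eqref{eq:taylor}. Lemma \ref{lem:cubic} then shows that
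\[
q-q_{\min}+(C_D+1)\|q\|_*\rho^4\in\cC .
\]
The accuracy is thus $O(\rho^4)$, and it remains to take $\rho$ proportional to $\varepsilon^{1/4}$.
\end{proof}

\section{Application to separable quantum states}\label{sec:sep}

\subsection{Problem statement and main result}

Let $2\le n_1\le n_2$. The set $\Sep(n_1,n_2)$ of separable states is the convex hull of the matrices $\x\x^*\otimes\y\y^*$, where $\x\in\C^{n_1}$ and $\y\in\C^{n_2}$ are unit vectors. It is a moment set of the complex bi-sphere, and the quantum transport problem of \cite{magron} is a linear program over one of its slices.

Let $N_{\Sep}(n_1,n_2,\varepsilon)$ be the smallest size of a lift of a set of Hermitian matrices that contains $\Sep(n_1,n_2)$ and lies within distance $\varepsilon$ of it in trace norm. Only Hermitian biquadratic objectives are available here, so Theorem \ref{th:main} does not apply. The answer is in fact different: it is governed by the smaller factor.

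\begin{theorem}\label{th:sep}
There are constants $c,C>0$, depending only on $n_1$ and $n_2$, such that for all $0<\varepsilon\le1$,
\[
c\left(\frac1\varepsilon\right)^{\frac{n_1n_2}{n_1+n_2}-13\sqrt{n_1}-2}\le N_{\Sep}(n_1,n_2,\varepsilon)\le C\left(\frac1\varepsilon\right)^{n_1-1}.
\]
Both exponents are $(1-o(1))\,n_1$ when $n_1\to\infty$ and $n_2/n_1\to\infty$.
\end{theorem}

The upper bound is the familiar method of placing a net on the smaller party, as in \cite{shiwu}. The theorem shows that in this regime no semidefinite program improves on the leading term of its exponent.

\subsection{Proof of Theorem \ref{th:sep}}

\begin{proof}
\emph{Lower bound.} We may assume that $n_1>169$ and that $\varepsilon$ is small. Take $\F=\C$. For $i=1,2$, let $k^{(i)}$ and $m_i$ be given by \eqref{eq:choice} with $D=2(n_i-1)$. We use two groups of balls, the $i$-th group consisting of $m_i$ copies of $\bB_{k^{(i)}}$. The total complex dimension of this group is at most $n_i-1$.

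Let $E$ be block diagonal, with an $8\times m_1$ Vandermonde matrix for $\ab$ and an $8\times m_2$ Vandermonde matrix for $\bb$. A blocking set then contains at least $m_i-7$ indices of group $i$, for $i=1$ or for $i=2$. Put $\alpha_i:=2k^{(i)}(m_i-7)$. By \eqref{eq:exponent},
\[
\alpha_i\ge n_i-1-8\sqrt{2n_i}\ge n_i\big(1-13/\sqrt{n_1}\big).
\]
Therefore
\[
\alpha:=\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}\ge\frac{n_1n_2}{n_1+n_2}-13\sqrt{n_1}.
\]

For $v\in V$, let $\x(v)\in\C^{n_1}$ consist of a coordinate $1$, followed by the vectors $v_j$ of the first group and then by zeros. Define $\y(v)\in\C^{n_2}$ from the second group in the same way. Each $z(\omega_j,v_j)$ is a complex linear function of $\x(v)$ or of $\y(v)$. The biquadratic form $p$ does not change when $\ab$ or $\bb$ is multiplied on the right by a complex number of modulus one. It is thus a Hermitian form in $\ab\otimes\bb$. Hence
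\[
f(z(\omega,v))=(\x(v)\otimes\y(v))^*\,W_\omega\,(\x(v)\otimes\y(v)),
\]
where $W_\omega$ is a Hermitian matrix that depends polynomially on $\omega$, is nonnegative on all product vectors, and has operator norm at most a constant $C_1$.

Let $\cK$ be an approximating set with a lift of size $N$. The function $\varrho\mapsto\Tr(W_\omega\varrho)+C_1\varepsilon$ is nonnegative on $\cK$. Evaluate it at the product state defined by $\x(v)$ and $\y(v)$, apply Lemma \ref{lem:lift}, and multiply by $\|\x(v)\|^2\|\y(v)\|^2$. We obtain a function $M$ with a factorization of size $N+1$ such that $|M-f(z(\omega,v))|\le C_2\varepsilon$.

Let $\lambda:=C_2\varepsilon/c_0$, and use the scale $\delta^{(i)}:=\lambda^{\alpha/(2\alpha_i)}$ on group $i$. Then $(\delta^{(1)}\delta^{(2)})^2=\lambda$, so Theorem \ref{th:lifting} applies. It gives $\sqrt{N+1}\,\lambda^{\alpha/2}\ge c_0\lambda$, that is, $N\ge c\,(1/\varepsilon)^{\alpha-2}$.

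\medskip
\emph{Upper bound.} Choose $O(\rho^{-2(n_1-1)})$ unit vectors $\x_l\in\C^{n_1}$ such that every unit vector $\x$ satisfies $|\x^*\x_l|^2\ge1-\rho^2$ for some $l$. Let
\[
\mathcal I:=\Big\{\sum_l\x_l\x_l^*\otimes Y_l:\ Y_l\succeq0,\ \sum_l\Tr Y_l=1\Big\}\subseteq\Sep(n_1,n_2).
\]
Let $W$ be Hermitian with operator norm at most one, and let $\x\otimes\y$ maximize its expectation among product states. Then $\x$ is a top eigenvector of the Hermitian form obtained by fixing $\y$. Replacing $\x$ by a nearby $\x_l$ therefore loses at most $2\rho^2$. By duality, every separable state is within $2\rho^2$ of $\mathcal I$ in trace norm.

Fix a polytope $\mathcal B$ that contains the unit ball of the trace norm. The set $\mathcal I+2\rho^2\mathcal B$ contains $\Sep(n_1,n_2)$, lies within $O(\rho^2)$ of it, and has a lift of size $O(\rho^{-2(n_1-1)})$. Take $\rho$ proportional to $\sqrt\varepsilon$.
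\end{proof}

\section{Concluding remarks}

We have shown that the semidefinite cost of polynomial optimization on a set of dimension $D$ has exponent $D/4$, up to a term $O(\sqrt D)$. The leading term depends neither on the degree $d\ge4$ nor on the singularities or the description of the set.

The result has some limits. The bound \eqref{eq:km} is nontrivial only for $D\ge144$, and its constant comes from a compactness argument. It concerns relaxations that are fixed before the objective is known, as hierarchies are. It says nothing about adaptive methods, or about a single cost function such as the one defining the quantum Wasserstein distance.

Three questions remain open. The first is whether the term $4\sqrt D$ can be replaced by a constant. Our proof loses four dimensions in each ball, and fifteen whole balls, so a new idea seems necessary. The second is whether the exponent is still $D/4$, to leading order, when size is measured by the total order $\sum_ir_i$; see Remark \ref{rk:size}. The third is the exponent for $\Sep(n,n)$, which Theorem \ref{th:sep} places between $n/2-O(\sqrt n)$ and $n-1$.

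\end{document}
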